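# Predicting the Proximal Subgradient Algorithm for Sparse Portfolio Optimization with Transaction Cost Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Transaction cost optimization (TCO) with at most $K$ assets is a basic model of short-term trading. Yao and Zhang treat it by a difference of convex (DC) penalty and prove that a proximal subgradient algorithm (PSGA) converges linearly to a critical point. However, their result does not say which portfolio is reached. In this paper, we show that deciding whether PSGA, started at the uniform portfolio, converges to an optimal portfolio is PSPACE-hard. This holds for every fixed $K$ and all fixed positive rational values of the step size, the cost parameter and the penalty parameter. It holds in particular for $K=1$, where the model is solved by inspecting the assets one at a time. Both the transaction cost and the sparsity penalty are needed, since without either one the question is decidable in polynomial time. The assets interact only through the budget constraint, so our reduction passes an entire computation through one Lagrange multiplier. The same construction shows that predicting projected gradient descent is PSPACE-complete for a linear objective on a capped simplex, and that one of $m$ assets can be bought and sold out $2^{\Omega(m)}$ times along the iteration.

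## 1. Introduction

Short-term portfolio selection rebalances often, so trading fees belong in the model. The TCO framework of Li et al. (2018) charges for the $\ell_1$ distance from the current holdings. Yao & Zhang (2026) add a limit of $K$ assets, replace it by the DC penalty of Gotoh et al. (2018), and solve the resulting problem by PSGA. They prove that the whole sequence of iterates converges R-linearly.

The penalized problem is nonconvex, and the investor receives whichever critical point the iteration selects. It is therefore natural to ask whether one can tell from the data that this point will be optimal, without running the iteration to its end.

There is good reason to expect a positive answer. The convex part of the objective is separable and piecewise linear, and the penalty is symmetric. No covariance matrix is present, and the only equality constraint says that the weights sum to one. Known hardness results for iterative methods store a circuit in a constraint matrix or a data set, and this model has neither.

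We show that the answer is nevertheless negative. The paper makes three contributions.

- We classify the prediction problem for PSGA over all fixed values of its parameters. It is PSPACE-hard when the cost and penalty parameters are both positive (Theorem 3.10). It is polynomial when either vanishes (Theorem 3.2). On the hard instances, the sparse and penalized models have the same unique solution.
- We prove that predicting an iterate of projected gradient descent is PSPACE-complete for a linear objective over $\{z:0\le z\le u,\ \mathbf 1^\top z=b\}$ (Theorem 3.9). This linear program is solved by sorting. To our knowledge, no hardness result of this kind was known for a separable problem with a single coupling constraint.
- We show that both methods can change their support exponentially many times. Without transaction costs, the support of PSGA can only shrink after the first step.

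Section 2 recalls the model and earlier work. Section 3 develops the construction and states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. Related Works

### 2.1. Sparse Transaction Cost Optimization

Let $\Delta_m$ be the probability simplex, $q\in\mathbb R^m$ the predicted relative prices and $\hat w\in\Delta_m$ the current holdings. Put $f(w)=-q^\top w+\lambda\|w-\hat w\|_1$. Yao & Zhang (2026) consider

$$\min\{f(w):w\in\Delta_m,\ \|w\|_0\le K\}\tag{1}$$

and its penalized form

$$\min\{f(w)-c\|w\|_{(K)}:w\in\Delta_m\},\tag{2}$$

where $\|w\|_{(K)}$ is the sum of the $K$ largest absolute entries. With step size $\alpha>0$, PSGA is the iteration

$$w^0=\tfrac1m\mathbf 1,\qquad w^{k+1}=\operatorname{prox}_{\alpha f+\iota_{\Delta_m}}(w^k+\alpha cv^k),\qquad v^k\in\partial\|\cdot\|_{(K)}(w^k).\tag{3}$$

We take $v^k$ to be the indicator of the $K$ largest positive entries of $w^k$, or of all positive entries if there are fewer than $K$. Ties go to the smaller index. We call these assets *selected*.

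For $\lambda,c>0$, Theorems 3.12 and 3.13 of Yao and Zhang state that $w^k$ converges R-linearly to a critical point $w^\infty$ of (2). Their analysis follows Liu et al. (2019). Modified DC methods that reach stronger stationary points are given by Pang et al. (2017) and Feng & Yuan (2026). These results describe the type of the limit but do not identify it.

### 2.2. Complexity of Predicting Iterative Methods

Recursive constructions of exponentially long trajectories go back to Klee & Minty (1972). Gärtner et al. (2012) give one for regularization paths. Disser & Skutella (2015) use a recursive counter that enumerates subset sums to make the simplex method solve NP-hard problems implicitly. We borrow this general idea.

Adler et al. (2014) and Fearnley & Savani (2015) prove PSPACE-completeness for questions about simplex paths, and Roughgarden & Wang (2016) do so for Lloyd's method. The closest result is that of Chatziafratis et al. (2019), who encode polynomial-space computations in the training examples of online gradient descent. In those reductions, the input prescribes which variables interact. In (3), the objective is fixed throughout the run and all coordinates respond to the same scalar.

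For projected gradient methods, Burke & Moré (1988) show that active constraints are identified after finitely many steps under nondegeneracy. Our results concern what can happen before identification.

## 3. The Complexity of PSGA for Sparse Transaction Cost Optimization

We first write PSGA in terms of its budget multiplier and settle the easy cases. We then study coordinates driven by a common signal, make them evaluate quantified formulas, and embed them in a portfolio.

### 3.1. The Prediction Problem and Its Scalar Reformulation

Fix an integer $K\ge1$ and rationals $\alpha>0$ and $\lambda,c\ge0$. The *prediction problem* takes rational $q$ and $\hat w$, written in binary, and asks whether $w^\infty$ is a global minimizer of (2).

**Lemma 3.1.** *Put $\beta_i^\pm=\alpha(q_i+cv_i^k\pm\lambda)$. Then*

$$w_i^{k+1}=\max\bigl\{0,\ \operatorname{med}(w_i^k+\beta_i^-+d_k,\ \hat w_i,\ w_i^k+\beta_i^++d_k)\bigr\},\tag{4}$$

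*where $\operatorname{med}$ is the median and $d_k$ is any number that makes these entries sum to one. Such a number exists.*

If $c=0$, then (3) is the proximal point method for a convex function with a minimizer, so it converges to a minimizer (Rockafellar, 1976). The case $\lambda=0$ is also tractable, because the multiplier $d_k$ is then monotone.

**Theorem 3.2.** *Let $\lambda=0$ and $c>0$. For $k\ge1$, the support of $w^k$ never gains an asset, and the pair $(\operatorname{supp}w^k,v^k)$ changes at most $m^3$ times. The sequence is eventually constant. Its limit can be computed, and the prediction problem decided, in polynomial time.*

Appendix A.2 proves both statements.

### 3.2. Particle Systems and Timers

With transaction costs, $\hat w_i$ acts as a cap in (4) as long as $\beta_i^-+d_k\le0$. This motivates the following model, in which the signal plays the role of the accumulated multiplier.

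**Definition 3.3.** A *system* is a finite list of *particles*, each with a *drift* $p_i$ and a *capacity* $u_i>0$. A real sequence $(X_t)$, called a *signal*, changes their *contents* by

$$z_i(t)=\operatorname{med}\bigl(0,\ z_i(t-1)+p_i+X_t-X_{t-1},\ u_i\bigr).\tag{5}$$

Write $Z_t=\sum_iz_i(t)$ and $U=\sum_iu_i$. A *script* consists of positive integers $M_t$, called *multiplicities*, and reals $F_t$, called *loads*, for $0\le t\le T$. Its *run* is the signal for which $z(0)=0$ and

$$M_tX_t+Z_t=F_t\qquad(0\le t\le T).\tag{6}$$

The run exists and is unique, since the left side is continuous, strictly increasing and onto as a function of $X_t$.

A constant script describes a closed system. The term $MX_t$ then accounts for $M$ further coordinates of drift zero that stay away from their bounds, and (6) is conservation of mass. A varying script is an external control that we must eventually remove.

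**Lemma 3.4.** *If two scripts have the same multiplicities and $|F_t-F_t'|\le\delta M_t$ for all $t$, then their runs satisfy $|X_t-X_t'|\le\delta$ for all $t$.*

The control will be removed by *timers*. A timer is a particle with a large drift that is loaded by one jump of the signal and reaches a bound at a prescribed time.

**Lemma 3.5.** *Let $S$ be a system and $B\ge\max_{i\in S}(u_i+|p_i|)$. Let finitely many triples $(h_j,t_j,\chi_j)$ be given, where $h_j$ is a nonzero integer, $t_j\in\{0,\dots,T\}$ and $\chi_j$ is an affine function. Put*

$$\Gamma=20B+8\max_{j,\,-1\le t\le T}|\chi_j(t)|,\qquad\psi_j(t)=h_j\Gamma\,(t-t_j+\tfrac12)+\chi_j(t).$$

*There are a number $J$ and one new particle for each triple with the following property. Let $|X_0|,\dots,|X_T|,|\sigma|\le B$, set*

$$X_{-2}=3B-J+\sigma,\qquad X_{-1}=3B-\sigma,$$

*and let all particles be empty at time $-2$. Then:*

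*(i) $S$ is full at time $-1$ and empty at time $0$.*

*(ii) With $\bar z_j=u_j$ if $h_j>0$ and $\bar z_j=0$ otherwise,*

$$z_j(t)=\bar z_j+\mathbb 1[t<t_j]\,\bigl(X_t-\operatorname{sgn}(h_j)\sigma+\psi_j(t)\bigr)\qquad(-1\le t\le T).$$

*(iii) If $h_j<0$, timer $j$ is full at time $-1$. If $h_j>0$, then $p_j+X_t-X_{t-1}>0$ for $0\le t\le T$.*

Appendices A.3 and A.4 prove the two lemmas. We say that timer $j$ *expires* at $t_j$, and we put $n_t=\#\{j:t_j>t\}$. If $X$ is the run of $S$ for the script $(M_t,F_t)$, then (ii) gives

$$(M_t-n_t)X_t+Z_t+\sum_jz_j(t)=F_t+\sum_j\bar z_j+\sum_{j:\,t_j>t}\bigl(\psi_j(t)-\operatorname{sgn}(h_j)\sigma\bigr).\tag{7}$$

This also holds at $t=-1$, for any $M_{-1}$, if we set $F_{-1}=M_{-1}X_{-1}+U$. Thus the enlarged system produces the same signal from a different script, which can be much simpler.

### 3.3. Evaluating Quantified Formulas

**Definition 3.6.** A *program* consists of a system with rational data, integers $T\ge4$ and $M\ge1$, and rationals $g_0,\dots,g_4,\kappa$. On input $s$, its script is

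$$M_t=M+4\max\{4-t,0\},\qquad F_t(s)=g_{\min\{t,4\}}+\kappa s\,\bigl(\mathbb 1[t=2]-\mathbb 1[t=3]\bigr).$$

It *computes* $V:\mathbb Z\to\{0,1\}$ with *range* $R$ and *error* $\nu$ if, for specified rationals $\xi$ and $\varepsilon>0$,

$$|X_T-\xi-\varepsilon V(s)|\le\nu\varepsilon\qquad\text{for all integers }|s|\le R.$$

The script of a program is constant from time $4$ on. The next proposition is the main step. It doubles the running time while adding only a constant number of particles.

**Proposition 3.7.** *Suppose a program with $M\ge60$ computes $V$ with range $R$ and error $\nu\le1$. Fix a sign and an integer $a$ with $|a|<R$. Then there is a program computing*

$$s\mapsto1-\max\{V(s),V(\pm s+a)\}$$

*with range $R-|a|$ and error $\nu+40/(M-20)$. It has $72$ more particles, and its parameters are $T'=2T+7$, $M'=M-24$ and $\varepsilon'=20\varepsilon/(M-4)$.*

Appendix A.5 gives the construction. We apply it to formulas

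$$\forall x_1\,\exists x_2\cdots\forall x_{n-1}\,\exists x_n\in\{0,1\}:\quad\textstyle\sum_ia_ix_i=b,\tag{8}$$

where $n\ge2$ is even and the integers $a_i\ge0$ and $b$ are written in binary. Deciding (8) is PSPACE-complete (Travers, 2006; Fearnley & Jurdziński, 2013, Lemma 2). In the latter source each player picks one of two numbers, and subtracting the smaller number of each pair gives (8).

**Proposition 3.8.** *Let a formula (8) and an integer $M\ge160n+220$ be given. In time polynomial in $M$ and the length of the formula, one can construct a system of $O(n)$ particles, contents $z(1)$, a set $I$ of particles, an integer $T$, and rationals $\tau$ and $\varepsilon>0$ with the following properties. Define the signal on $1\le t\le T+1$ by $X_1=0$, (5) and $MX_t+Z_t=Z_1$.*

*(i) $X_T\ge\tau+\varepsilon/4$ if (8) is true, and $X_T\le\tau-\varepsilon/4$ otherwise.*

*(ii) Particles outside $I$ are full at time $1$. Particles in $I$ satisfy $p_i+X_{t+1}-X_t>0$ for $1\le t\le T$.*

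*(iii) Some particle outside $I$ passes from full to empty at least $2^n$ times by time $T$.*

This already has a consequence for convex optimization. For rational $p$ and $0\le z^0\le u$, consider

$$z^{k+1}=P_{\mathcal C}(z^k+p),\qquad\mathcal C=\{z\in\mathbb R^m:0\le z\le u,\ \mathbf 1^\top z=\mathbf 1^\top z^0\},\tag{9}$$

where $P_{\mathcal C}$ is the Euclidean projection.

**Theorem 3.9.** *Given $p,u,z^0$, an integer $k$ in binary and rationals $\tau_0<\tau_1$, the promise problem of distinguishing $z^k_1\ge\tau_1$ from $z^k_1\le\tau_0$ is PSPACE-complete. Moreover, a coordinate of (9) can travel between its two bounds $2^{\Omega(m)}$ times.*

The proofs are in Appendices A.6 and A.7.

### 3.4. Hardness Analysis for PSGA

The answer in Proposition 3.8 is a tiny displacement at a single time. The sparsity penalty turns it into a different portfolio. We let two assets race to become selected, and the displacement decides the winner.

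**Theorem 3.10.** *Fix $K\ge1$ and rationals $\alpha,\lambda,c>0$. From a formula (8), one can construct in polynomial time rational $q>0$ and $\hat w\in\Delta_m$, with $m=O(n)$, and an asset $L$, such that the following hold.*

*(i) If the formula is true, then $w^\infty_L=1$. If it is false, then $w^\infty_L\le0.01$.*

*(ii) Problems (1) and (2) have the same unique global minimizer $w^*$. For $K=1$, we have $w^\infty=w^*$ exactly when the formula is true. For $K\ge2$, we have $w^\infty=w^*$ exactly when it is false.*

*(iii) The weight of some asset passes from positive to zero at least $2^n$ times.*

*Consequently, the prediction problem is PSPACE-hard, and so is computing $w^\infty$ within $\ell_1$ error $0.9$.*

Appendix A.8 contains the proof. For fixed $K$, problem (1) itself is solved by $\binom mK$ small linear programs. Unless $\mathrm P=\mathrm{PSPACE}$, finding the optimal portfolio is therefore easier than deciding whether PSGA finds it.

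## 4. Concluding Remarks

Transaction costs let the budget multiplier oscillate, and these oscillations can evaluate quantified formulas. The sparsity penalty then makes the outcome permanent. This is consistent with R-linear convergence, whose constants and starting index depend on the instance.

The results are worst-case statements about the exact iteration (3), without a stopping tolerance. The instances contain exponentially small differences, so they do not describe typical market data. The penalty is exact on them, although $c$ is fixed and need not satisfy the general sufficient condition of Yao and Zhang. For PSGA we prove hardness only. Whether its prediction problem belongs to PSPACE remains open, as does its complexity after a random perturbation of the data.

## References

Adler, I., Papadimitriou, C., and Rubinstein, A. On simplex pivoting rules and complexity theory. *IPCO*, 2014.

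Burke, J. V. and Moré, J. J. On the identification of active constraints. *SIAM J. Numer. Anal.*, 25, 1988.

Chatziafratis, V., Roughgarden, T., and Wang, J. R. On the computational power of online gradient descent. *COLT*, 2019.

Crandall, M. G. and Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78, 1980.

Disser, Y. and Skutella, M. The simplex algorithm is NP-mighty. *SODA*, 2015.

Fearnley, J. and Jurdziński, M. Reachability in two-clock timed automata is PSPACE-complete. arXiv:1302.3109, 2013.

Fearnley, J. and Savani, R. The complexity of the simplex method. *STOC*, 2015.

Feng, Z. and Yuan, Y. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.

Gärtner, B., Jaggi, M., and Maria, C. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3, 2012.

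Gotoh, J., Takeda, A., and Tono, K. DC formulations and algorithms for sparse optimization problems. *Math. Program.*, 169, 2018.

Klee, V. and Minty, G. J. How good is the simplex algorithm? *Inequalities III*, 1972.

Li, B., Wang, J., Huang, D., and Hoi, S. C. H. Transaction cost optimization for online portfolio selection. *Quant. Finance*, 18, 2018.

Liu, T., Pong, T. K., and Takeda, A. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. *Comput. Optim. Appl.*, 73, 2019.

Pang, J.-S., Razaviyayn, M., and Alvarado, A. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 42, 2017.

Rockafellar, R. T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14, 1976.

Roughgarden, T. and Wang, J. R. The complexity of the $k$-means method. *ESA*, 2016.

Travers, S. The complexity of membership problems for circuits over sets of integers. *Theoret. Comput. Sci.*, 369, 2006.

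Yao, X. and Zhang, N. A linearly convergent proximal subgradient algorithm for sparse portfolio optimization with transaction cost. *ICML*, 2026.

## A. Theoretical Analysis

### A.1. Notation and Preliminaries

Every run satisfies $|X_t|\le|F_t|+U$. Bounds on signals can therefore be computed from the script without simulating it. The *deficit* of a particle is $u_i-z_i$.

The *mirror* of a system has the same capacities and the opposite drifts. If a signal $X$ produces contents $z$ in the original system, then $-X$ produces contents $u-z$ in the mirror. Equation (6) is preserved with loads $U-F_t$. In particular, a full start becomes an empty start.

A *breakpoint* of a script is a time $t$ with $M_t\ne M_{t-1}$, and its *drop* is $M_{t-1}-M_t$. A script is *regular* if its load is affine in $t$ on every maximal interval of constant multiplicity.

In Lemma 3.5, a *group* of size $g\ge2$ with function $\chi$ consists of $g$ timers that expire together. One has $h_j=g-1$ and $\chi_j=\chi$. The others have $h_j=-1$ and $\chi_j=0$. The functions $\psi_j$ of a group sum to $\chi$.

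We also record some consequences of (4), writing $w$, $w'$, $d$ for $w^k$, $w^{k+1}$, $d_k$:

$$w_i+\beta_i^-+d\le w_i'\le\max\{0,\ w_i+\beta_i^++d\},\tag{10}$$

$$\min\{\hat w_i,\ w_i+\beta_i^++d\}\le w_i'\le\max\{\hat w_i,\ w_i+\beta_i^-+d\}.\tag{11}$$

If $\hat w_i=0$, then $w_i'=\max\{0,w_i+\beta_i^-+d\}$.

### A.2. Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* The right side of (4) minimizes

$$\tfrac12(x-w_i^k-\alpha cv_i^k)^2-\alpha q_ix+\alpha\lambda|x-\hat w_i|-d_kx$$

over $x\ge0$. On $\Delta_m$, the sum of these functions differs from the proximal objective by a constant. So (4) gives the proximal point whenever its entries sum to one. Their sum is continuous and nondecreasing in $d_k$, and it ranges from $0$ to $\infty$. ∎

*Proof of Theorem 3.2.* Here $w_i^{k+1}=\max\{0,w_i^k+\beta_i^k+d_k\}$ with $\beta_i^k=\alpha(q_i+cv_i^k)$. Let $P=\operatorname{supp}w^{k+1}$. Summing two consecutive updates over $P$ gives

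$$\sum_{i\in P}(\beta_i^k+d_k)\ge0\ge\sum_{i\in P}(\beta_i^{k+1}+d_{k+1}).$$

Since $\sum_Pv_i^{k+1}=\min\{K,|P|\}\ge\sum_Pv_i^k$, it follows that $d_{k+1}\le d_k$. If $i\notin P$, then $\alpha q_i+d_k\le0$ and $v_i^{k+1}=0$, so $w_i^{k+2}=0$. Thus the supports are nested from $k=1$ on.

Suppose that a step keeps the support but changes the selected set. Equally many assets enter and leave that set. If $i$ leaves and $j$ enters, then $w_i^k\ge w_j^k$ and $w_j^{k+1}\ge w_i^{k+1}$, whence $q_j\ge q_i+c$. Ranking the assets by increasing $q_i$, we see that the sum of the ranks of the selected assets increases. There are therefore at most $m\cdot m^2$ phases of constant support and selected set.

Within a phase with support $P$, each step adds the same vector $\delta$. It vanishes off $P$ and has entries $\delta_i=\beta_i^k-|P|^{-1}\sum_{j\in P}\beta_j^k$ on $P$. Conversely, if $w^k+\delta$ is positive on $P$, then it is the next iterate, because that iterate is supported in $P$.

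If $\delta=0$, the sequence is constant. Otherwise the phase is finite, and its last iterate $w^k+j\delta$ is found from $O(m^2)$ linear inequalities in the integer $j$. We jump to that iterate and perform one exact step. Each phase multiplies a common denominator by at most $m^2$, so the total time is polynomial. Finally, we compare the value of the limit with the optimal value $-\max_iq_i-c$ of (2). ∎

### A.3. Proof of Lemma 3.4

This is the familiar argument that an order-preserving map commuting with translations is nonexpansive in the supremum norm (Crandall & Tartar, 1980).

*Proof.* Put $y_i(t)=X_t-z_i(t)$. By (5),

$$z_i(t)=\operatorname{med}(0,\ X_t-y_i(t-1)+p_i,\ u_i),\qquad y_i(t)=\operatorname{med}(X_t-u_i,\ y_i(t-1)-p_i,\ X_t).$$

We show by induction that $X_t'\le X_t+\delta$ and $y_i'(t)\le y_i(t)+\delta$. Both hold at $t=0$.

If $X_t'>X_t+\delta$, the first formula gives $Z_t'\ge Z_t$. Then $F_t'>F_t+\delta M_t$, a contradiction. So $X_t'\le X_t+\delta$, and the second formula gives the bound on $y_i'(t)$. Exchanging the two scripts completes the proof. ∎

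### A.4. Proof of Lemma 3.5

*Proof.* Let $p_j$ be the slope of $\psi_j$, and put $E_j(t)=X_t-\operatorname{sgn}(h_j)\sigma+\psi_j(t)$. For $t\ge-1$ we have $|X_t\pm\sigma|\le5B$, and for $t\ge0$ we have $|X_t-X_{t-1}|\le5B$. The choice of $\Gamma$ therefore gives two facts.

- $E_j(t)$ has the sign of $-h_j$ for $-1\le t<t_j$, and the sign of $h_j$ for $t=t_j$.
- For $t\ge0$, the increment $E_j(t)-E_j(t-1)=p_j+X_t-X_{t-1}$ has the sign of $h_j$.

For $h_j<0$, set $u_j=3B+\psi_j(-1)=E_j(-1)>0$. Let $J=2B+\max(u_i+|p_i|)$, where the maximum is over $S$ and these timers. The jump $X_{-1}-X_{-2}=J-2\sigma$ fills all of them. The next increment is at most $-B$ and empties $S$. This proves (i).

For $h_j>0$, set $u_j=p_j+J-3B-\psi_j(-1)$. Before clipping, the content at time $-1$ is $p_j+J-2\sigma=u_j+E_j(-1)$, which lies in $(0,u_j)$.

Hence (ii) holds at $t=-1$ for every timer. By the two facts, each content then moves monotonically toward $\bar z_j$, is first clipped at time $t_j$, and stays there. This proves (ii) and (iii). ∎

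### A.5. Proof of Proposition 3.7

*Proof.* We first build a longer script that calls the program twice. Two applications of Lemma 3.5 then restore the form required by Definition 3.6. The constants $B$ and $J$ are chosen anew in each step.

**Step 1: two calls and a register.** Let $|s|\le R-|a|$ and $s'=\pm s+a$. Let $X$ and $X'$ be the runs of the given system $S$ on inputs $s$ and $s'$. Choose $B\ge\max_i(u_i+|p_i|)$ so that $B\ge|X_t|+3\varepsilon$ for all times and all inputs in range. Put $r=10B$ and $J=r(T+1)$. Add a *register* of $20$ particles, each with drift $r$ and capacity $J$.

Define an auxiliary signal $Y$ for $S$, started empty, by

$$M_tY_t+Z_t=F_t(s')+20(y_t-\xi),\qquad y_t=X_T\ \ (t<T),\qquad y_T=\max\{X_T,Y_T\}.\tag{12}$$

The equation for $Y_T$ has a unique solution because $M>20$. Put $\delta=20\max_t|y_t-\xi|/M$. Lemma 3.4 gives $|Y_t-X_t'|\le\delta$. Both $X_T$ and $X_T'$ are within $2\varepsilon$ of $\xi$, so $|y_t-\xi|\le2\varepsilon+\delta$. Therefore

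$$\delta\le\frac{40\varepsilon}{M-20}\le\varepsilon.\tag{13}$$

Set $D=20(y_T-\xi)/(M-4)$. Then $|Y_t|$, $|y_t|$ and $|D|$ are at most $B$, and

$$\bigl|D-\varepsilon'\max\{V(s),V(s')\}\bigr|\le\Bigl(\nu+\frac{40}{M-20}\Bigr)\varepsilon'.\tag{14}$$

Start $S$ and the register *full* at time $-1$. We claim that each row below satisfies (6) for the enlarged system, where $0\le t\le T$.

| Time | Multiplicity | Load minus $20J$ | Signal |
|---|---|---|---|
| $-1$ | $M+20$ | $3B(M+20)+U$ | $3B$ |
| $t$ | $M_t$ | $F_t(s)$ | $X_t$ |
| $T+1+t$ | $M_t-20$ | $F_t(s')-(M_t-20)J-20\xi-20r(T-t)$ | $Y_t-J$ |
| $2T+2$ | $M-24$ | $-(M-24)(J+2r)-20(\xi+r)$ | $D-J-2r$ |

At times $0$, $T+1$ and $2T+2$, the signal falls by at least $B$, which empties $S$. Up to time $T$, its increments are at least $-4B$, so the register stays full. This verifies the first two rows.

At time $T+1+t$, the deficit of a register particle before clipping is $X_T-Y_t+r(T-t)$. For $t<T$ this lies in $(0,J)$. For $t=T$ it is replaced by its positive part. In both cases the deficit equals $y_t-Y_t+r(T-t)$, and (12) gives the third row.

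At time $2T+2$, the deficit is $y_T+r-D\in(0,J)$. The definition of $D$ then gives the last row.

Now take the mirror and renumber time to start at $0$. The resulting system starts empty, and its final signal is $J+2r-D$. By (14), this represents the required function with the required error, for $\xi'=J+2r-\varepsilon'$.

The script is regular, and its last interval is a single time. Its multiplicity decreases from $M'+44$ to $M'$, with every drop equal to $4$. Its load depends on $s$ only through a term $\kappa\varphi_ts$. Here $\varphi_t$ vanishes except on two pairs of consecutive times, on each of which it equals $(1,-1)$ or $(-1,1)$. In particular, $\varphi$ changes only at breakpoints.

**Step 2: storing the input.** Apply Lemma 3.5 with $\sigma=-\kappa s$, taking $B$ large enough for all inputs in range. At each time $t$, let $|\varphi_t-\varphi_{t-1}|$ timers expire, with $h_j=\operatorname{sgn}(\varphi_t-\varphi_{t-1})$ and $\chi_j=0$.

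There are four timers of each sign, and $\sum_{t_j>t}h_j=-\varphi_t$. Hence the right side of (7) does not depend on $s$ for $t\ge0$. The script remains regular, and each drop is now $2$, $3$ or $4$. The multiplicity at time $0$ is $M'+36$.

Give the new times $-2$ and $-1$ the multiplicities $M'+52$ and $M'+44$. The load at time $-2$ is $(M'+52)(3B-J+\sigma)$. At time $-1$ we have $n_{-1}=8$ and $\sum_jh_j=0$. So (7), with $M_{-1}=M'+52$, shows that the load there is a constant minus $(M'+52)\sigma$.

Thus the input appears only at these two times, with coefficients $\kappa'$ and $-\kappa'$, where $\kappa'=-(M'+52)\kappa$. Renumber time to start at $0$.

**Step 3: storing the rest of the script.** The multiplicities now begin with $M'+52$, $M'+44$, $M'+36$. Apply Lemma 3.5 with $\sigma=0$ and the following groups.

- At each of times $1$ and $2$, a group of size $4$ with function $0$ expires.
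- At each later breakpoint, a group expires whose size is the drop. Its function is the affine formula for the load from that breakpoint on, minus the affine formula just before it. On the last interval we use a constant formula.

This uses $44$ timers. By (7), the new multiplicities are $M'+8$, $M'+4$, and then $M'$ from time $2$ on. From time $2$ on, the functions of the groups telescope, so the load is constant.

Give times $-2$ and $-1$ the multiplicities $M'+16$ and $M'+12$. Their loads do not depend on $s$. After renumbering, we have a program with horizon $2T+7$, with $20+8+44=72$ new particles, and with the same final signal as in Step 1. ∎

*Size of the data.* Every script above has a bounded number of affine pieces. Let $\Lambda$ be one plus the sum of the absolute values of the drifts, capacities, $g_j$, $\kappa$, $\xi$ and $\varepsilon$. Choose each $B$ from the bound in A.1. The displayed formulas then show that one application multiplies $\Lambda$ by at most $(TMR)^{O(1)}$ and a common denominator by $O(M)$. The new data are computable in time polynomial in their length.

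### A.6. Proof of Proposition 3.8

*Proof.* **The base program.** Put $\bar M=M+24(n+1)$. Take one particle with drift $0$ and capacity $\bar M$. Use horizon $4$, final multiplicity $\bar M$, and loads

$$\bigl(0,\ 0,\ 10\bar M^2(2s+1),\ -10\bar M^2(2s+1),\ 0\bigr).$$

Since $|X_t-F_t/M_t|\le1$ and $M_t\le2\bar M$, the last three increments alternate in sign and have magnitude at least $4\bar M$. The particle ends full if $s\ge0$ and empty otherwise. So $X_4=-1+\mathbb 1[s<0]$. This program computes $V_0(s)=\mathbb 1[s<0]$ with error $0$ and $\varepsilon=1$, for any range. We use the range $R=|b|+\sum_ia_i+1$.

**The recursion.** Apply Proposition 3.7 a total of $n+1$ times, to compute

$$V_1(s)=1-\max\{V_0(s),V_0(-s)\}=\mathbb 1[s=0],$$

$$V_{j+1}(s)=1-\max\{V_j(s),V_j(s+a_{n+1-j})\}\qquad(1\le j\le n).$$

Each step of the second kind applies $\neg\exists$, so two consecutive steps apply $\forall\exists$. Hence $V_{n+1}(-b)$ is the truth value of (8).

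The final multiplicity is $M$, and the error is at most $40(n+1)/(M-20)\le1/4$. Every horizon is $O(2^n)$. By the size estimate in A.5, the construction takes polynomial time.

**Closing the system.** Fix $s=-b$ and extend the script by one more constant step. Apply Lemma 3.5 with $\sigma=0$. For $t=0,\dots,4$, let a group of size $4$ with the constant function $F_t-F_{t-1}$ expire at $t$. Here $M_{-1}=M+20$ and $F_{-1}=3B(M+20)+U$.

By (7), from time $-1$ on, the multiplicity is $M$ and the load is constant. Rename time $-1$ as time $1$, shift $T$ accordingly, and subtract $3B$ from the signal. Then (i) holds with $\tau=\xi+\varepsilon/2-3B$.

Let $I$ consist of the timers with $h_j>0$ in these five groups. Lemma 3.5 gives (ii) and supplies $z(1)$ explicitly.

**Counting oscillations.** The parameter $\varepsilon$ is at least halved by each application of Proposition 3.7, so the perturbations in (13) sum to at most $2$. By induction, the final signal has $2^{n+1}$ disjoint time windows on which it is within $2$ of a run of the base program, up to sign and an additive constant.

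Each window therefore contains an increment above $\bar M$ and an increment below $-\bar M$. So the base particle is both filled and emptied in every window. Pairing consecutive windows proves (iii). ∎

### A.7. Proof of Theorem 3.9

*Proof.* The projection in (9) has entries $\operatorname{med}(0,z_i^k+p_i+d,u_i)$, where $d$ is any number that preserves their sum.

Take the system of Proposition 3.8 with $M=160n+220$. Add $M$ coordinates with drift $0$, capacity $2U$ and initial content $U$, and list them first. Since $|X_t|\le U$, iterate $t-1$ of (9) has content $U+X_t$ in the new coordinates and $z(t)$ in the others. The dimension is $O(n)$. Proposition 3.8 now gives both the hardness and the oscillation bound.

For membership in PSPACE, simulate (9) and round each iterate to Euclidean accuracy $(\tau_1-\tau_0)/(4k)$. Projection is nonexpansive, so the final error is at most $(\tau_1-\tau_0)/4$. The current iterate and the counter need only polynomial space. ∎

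### A.8. Proof of Theorem 3.10

*Proof.* **The instance.** Put $\omega=\min\{1,\alpha c,\alpha\lambda\}$. Apply Proposition 3.8 with $M=\max\{160n+220,\lceil2/\omega\rceil\}$. Let $m$ be $K+M$ plus the number of particles, and set

$$r=4\bigl(|\tau|+U+\max_i|p_i|\bigr),\qquad\eta=\frac{\omega}{100\,m^2rT}.$$

Since $|X_t|\le U$, we have $|X_t|+|\tau|\le r/4$. Also $u_i+|p_i|\le r/4$.

The table defines the assets, with the guards numbered $1,\dots,K$. Its last column gives the intended iterates. The offset $o_i$ equals $\ell+\eta(p_i-z_i(1))$ for $i\in I$ and $0$ otherwise.

| Asset | $q_i$ | $\hat w_i$ | $w_i^t$ |
|---|---|---|---|
| $K$ guards | $\omega/\alpha-c-\lambda$ | $\ell+\eta(\tau+2rT+r/2)$ | $\hat w_i$ |
| leader $L$ | $\lambda+\eta r/\alpha$ | $\ell+\eta r(T+3/2)$ | $\ell+\eta\bigl(X_t+r(t+T+1/2)\bigr)$ |
| chaser $C$ | $\lambda+2\eta r/\alpha$ | $0$ | $\ell+\eta(X_t+2rt)$ |
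| source | $-\lambda-3\eta r/\alpha$ | the remainder | $\ell+\eta(X_t-3rt)$ |
| $M-3$ fillers | $\lambda$ | $0$ | $\ell+\eta X_t$ |
| particle $i$ | $-\lambda+\eta p_i/\alpha$ | $o_i+\eta u_i$ | $o_i+\eta z_i(t)$ |

The sum of the last column does not depend on $t$, because $MX_t+Z_t$ is constant. Choose $\ell$ to make this sum one. Choose the source's $\hat w_i$ to make $\hat w$ sum to one.

For $t\le T+1$, the part proportional to $\eta$ of each displayed weight is at most $\omega/(10m^2)$ in absolute value. The coefficient of $\ell$ in the sum is $K+M+|I|\in[M,m]$. It follows that

$$\frac1{2m}\le\ell\le\frac2M\le\omega,\qquad\ell\le\hat w_L\le0.01,\qquad\hat w_{\rm source}\ge(M-2)\ell.$$

In particular, $\hat w\in\Delta_m$. Adding a constant to all $q_i$ makes them positive and changes neither the iterates nor the minimizers, so we work with the displayed values.

**PSGA follows the table.** At $k=0$, the guards are selected. A selected guard has $\beta^+=\omega$ and $\beta^-\le-\omega$.

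Take $d_0=\ell-1/m$ in (4). The guards and the leader land at their $\hat w_i$. The chaser and the fillers land at $\ell+\beta_i^-$, and the source lands at $\ell+\beta_i^+$. A particle has $\ell+\beta_i^-<0$, so it lands at $\min\{\hat w_i,\ell+\eta p_i\}$. By Proposition 3.8(ii), these are the entries of the table for $t=1$. They sum to one, so they form $w^1$.

Suppose that the table holds at a time $t\le T$ and that the guards are selected. Take $d_t=\eta(X_{t+1}-X_t)$, so that $|d_t|\le\eta r/2$.

- The guards stay fixed.
- The leader moves by $\eta r+d_t>0$, and the chaser, source and fillers move as displayed.
- For a particle, $\beta_i^-+d_t<0$, so (4) reduces to $\operatorname{med}(0,w_i^t+\eta p_i+d_t,\hat w_i)$. For $i\notin I$, this is a rescaling of (5). For $i\in I$, the lower bound is inactive in both updates, by Proposition 3.8(ii).

Thus the table holds at time $t+1$.

In the table, the chaser exceeds the source, the fillers and the particles. Moreover,

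$$w_{\rm guard}^t-w_L^t=\eta\bigl(\tau-X_t+r(T-t)\bigr),\qquad w_L^t-w_C^t=\eta r\,(T+\tfrac12-t).$$

Hence the guards are selected for all $t<T$, and the table is valid through time $T$.

**A true formula.** At time $T$, the leader is strictly largest, and the guards come next. We show that the following conditions persist.

- The leader is strictly largest.
- Guards $1,\dots,K-1$ are equal and at least as large as every asset other than $L$.
- The guards, the source and the particles do not exceed their $\hat w_i$.

Under these conditions, the selected assets are $L$ and, while they are positive, guards $1,\dots,K-1$.

Evaluate (4) at $d=-2\eta r$, using (10) and (11). The leader gains at least $\alpha c-\eta r$. Guard $K$ loses at most $\alpha c-\omega+2\eta r$, and every other asset loses at most $5\eta r$. The total gain is at least $\omega-5\eta rm>0$. The actual multiplier therefore satisfies $d<-2\eta r$.

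Every unselected asset now obeys $w_i'\le\max\{0,w_i+2\eta r+d\}\le w_i$. A selected guard moves to $\operatorname{med}(0,w_i+\omega+d,\hat w_i)$. Since $2\eta r\le\omega$, the last two conditions are preserved, and zero weights stay zero.

Finally, $w_L'\ge w_L+\alpha c+\eta r+d$, while every other asset has $w_i'\le\max\{0,w_i+\omega+d\}$. So the lead of $L$ over every asset that remains positive grows by at least $\eta r$ per step. This preserves the first condition. It also shows that the iterates equal the vertex $e_L$ after finitely many steps.

**A false formula.** The guards are still selected at time $T$, so the table holds at time $T+1$. At that time, the chaser is strictly largest and the leader is strictly second. Put $\beta=\alpha c+2\eta r$. We show that the following conditions persist.

- The chaser is strictly largest, and $w_C>\hat w_L$.
- If $K\ge2$, the leader is strictly second.
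- If $\beta_L^+\ge\beta$, then $w_L\ge\hat w_L$.

Under these conditions, the leader is selected exactly when $K\ge2$. So $\beta_L^\pm$ do not change, and $\beta_L^+>\beta$ when $K\ge2$. We have $\beta_C^-=\beta$ and

$$w_L'\le\max\{\hat w_L,\ w_L+\beta-\eta r+d\},\qquad w_i'\le\max\{0,\ w_i+\alpha c+\eta r/4+d\}\quad(i\ne L,C).\tag{15}$$

At $d=-\beta$, no entry of (4) increases. For the leader, this follows from (15) if $w_L\ge\hat w_L$, and from (10) otherwise. For smaller $d$, the chaser strictly decreases. Hence the actual multiplier satisfies $d\ge-\beta$, and $w_C'=w_C+\beta+d\ge w_C$.

The first condition now persists by (15), and the third by (11). For $K\ge2$, we have $w_L'\ge\max\{\hat w_L,w_L+\alpha c+\eta r+d\}$, so the second persists by (15).

The chaser's weight is nondecreasing and bounded, so $d_k\to-\beta$. By (15), all assets other than $L$ and $C$ eventually vanish, and $w_L^\infty\le\hat w_L\le0.01$. For $K\ge2$, the limit is exactly

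$$w^\circ=\hat w_Le_L+(1-\hat w_L)e_C.$$

This proves (i). Statement (iii) follows from the table and Proposition 3.8(iii).

**The global minimizer.** On $\Delta_m$, the function $-\alpha f$ differs by a constant from $G(w)=\sum_iG_i(w_i)$, where

$$G_i(x)=(\alpha q_i-\eta r)x-\alpha\lambda\bigl(|x-\hat w_i|-\hat w_i\bigr).$$

The function $G_L$ has slope $2\alpha\lambda$ up to $\hat w_L$ and slope $0$ afterwards. The function $G_C$ has slope $\eta r$. Every other $G_i$ is strictly decreasing on $[0,1]$. Thus $w^\circ$ is the unique minimizer of $f$ on $\Delta_m$. It is $2$-sparse, so for $K\ge2$ it is the unique minimizer of both (1) and (2).

For $K=1$, problem (2) maximizes $G(w)+\alpha c\|w\|_{(1)}$. Let $w\ne e_L$. If $w_L<\ell/2$, then

$$G(w)\le G(e_L)-\alpha\lambda\ell+\eta r<G(e_L).$$

If $w_L\ge\ell/2$, then $G(w)\le G(e_L)+\eta r(1-w_L)$, while

$$1-\|w\|_{(1)}\ge\min\{1-w_L,\ \ell/2\}\ge(1-w_L)\,\ell/2.$$

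Since $\alpha c\ell/2>\eta r$, the vertex $e_L$ is strictly better in both cases. It is feasible for (1), so it is the unique minimizer of both problems. This proves (ii).

PSPACE is closed under complementation, so (ii) gives the hardness of the prediction problem for every $K$. By (i), $\|w^\infty-e_L\|_1$ is $0$ for a true formula and at least $1.98$ for a false one. An approximation of $w^\infty$ within $\ell_1$ error $0.9$ therefore decides the formula. ∎
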